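# Privacy of Shuffled Histograms via Rejected Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the differential privacy theorem for the Bucketization protocol of Anderson, Chase, Durak, Ghosh, Laine, and Weng. The theorem says that the noisy histogram from one honest execution is $(\epsilon,\delta)$-differentially private under addition or removal of a report, even given one server's noise. Here $\delta=\mathsf p\,(e^\epsilon-1)/(1-\mathsf p)$, and $\mathsf p$ is the probability of rejecting a noise sample. Our proof applies the guarantee of the ordinary Laplace mechanism to an event enlarged by the rejected outcomes, and $\delta$ appears on rearranging. It needs no truncated density, no good and bad outputs, and no computation of a boundary mass.

## 1 Introduction

An advertiser wants to know how many purchases followed a campaign, but has no need to know who made them. In the Bucketization protocol of Anderson *et al.* [1], browsers secret share their reports between two servers. Each of these servers inserts a random number of dummy reports for every bucket. With a third server they then shuffle all the reports, open the bucket labels, and count.

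A server cannot insert a negative number of dummies, so it draws shifted Laplace noise and rejects negative results. The privacy theorem of [1] (Theorem 2 there) determines the cost of this rejection: $\epsilon$ is unchanged, and

$$\delta=\mathsf p\,\frac{e^\epsilon-1}{1-\mathsf p},$$

where $\mathsf p$ is the rejection probability. In this note we derive that theorem, with the same parameters, directly from the privacy of the noise *before* rejection.

### 1.1 Related Work

Truncated noise has been analysed several times [1, 4, 6, 7]. The closest result, and the shortest earlier argument known to us, is that of Case, Honaker, and Movahedi [4]. They obtain the same $\delta$ for a single count by integrating the truncated density over a boundary interval. The closest method is that of McGlinchey and Mason [8], who treat a purely private mechanism as a black box and condition its output on a fixed set. We compare these arguments with ours in Section 5.

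Several ingredients are known. Reducing a histogram to one bucket is standard; Murakami, Sei, and Eriguchi [9] give such a reduction for shuffled dummies. One-sided noise needs $\delta$ in only one direction, as Feldman, McMillan, and Talwar [6] record for truncated geometric noise. The affine rescaling in our proof also appears, for distribution functions, in the truncated Tulap distribution of Awan and Slavković [3].

Bucketization was later developed under the name Precio [2]. Our numbering and comparisons refer to the November 2021 text [1].

### 1.2 Overview

#### 1.2.1 Rejected samples

Let $P$ and $P^+$ be the probabilities of an event before and after a report is added. The desired inequality $P\le e^\epsilon P^+ +\delta$ is the same as

$$(1-\mathsf p)P+\mathsf p\ \le\ e^\epsilon\big((1-\mathsf p)P^+ +\mathsf p\big).$$

The left side is the probability that a single untruncated sample *is rejected or produces the event*. The bracket on the right is the same probability after the report is added. A sample is rejected when the noisy count falls below the true count, so adding a report only enlarges the set of rejected noisy counts. The inequality therefore follows from the ordinary Laplace guarantee. For the opposite direction, we use *is accepted and produces the event* instead.

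#### 1.2.2 Privacy guarantees

Appendix A.1 proves Theorem 2 of [1] in full. This includes the setting of its original proof, where a server sees the unpruned histogram and knows its own noise. The proof uses only the facts in Section 2.2 and the definition of the protocol.

Appendix A.2 is a supplement, not used in that proof. It checks that the remaining messages give a single semi-honest server no further information beyond the number of reports. We do not revisit the separate results of [1] on malicious parties or layered queries.

## 2 Preliminaries

### 2.1 Notation

A dataset $D$ is a list of $C$ reports from a finite abelian group $G=G_1\times\dots\times G_\mu$, with one factor per attribute. A query selects an attribute $\mathsf m$, and the *buckets* are the elements of $G_{\mathsf m}$. Each factor has a reserved value $\perp$ that clients do not use. We write $h_j(D)$ for the number of reports in bucket $j$, and $V[\mathsf m]$ for the $\mathsf m$-th column of a list $V$. The servers are $\mathcal S_1,\mathcal S_2,\mathcal S_3$. Throughout, $\epsilon>0$ is real and the shift $M\ge0$ is an integer.

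### 2.2 Differential Privacy

As in [1], two datasets are *neighbors* if, up to order, one is the other with a report added. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private, or $(\epsilon,\delta)$-DP, if

$$\Pr[\mathcal M(D)\in S]\le e^\epsilon\Pr[\mathcal M(D')\in S]+\delta$$

for all neighbors $D,D'$ and all events $S$. Such an inequality survives post-processing: take preimages, and average over any additional coins.

#### 2.2.1 Laplace Mechanism

Let $X$ have density $\frac\epsilon2e^{-\epsilon|x|}$. If $|c-c'|\le1$, the triangle inequality gives $e^{-\epsilon|x-c|}\le e^\epsilon e^{-\epsilon|x-c'|}$. Hence $\Pr[c+X\in W]\le e^\epsilon\Pr[c'+X\in W]$ for every Borel set $W$, which is the classical guarantee of [5].

Let $Y=\lfloor X+M+\frac12\rfloor$ be $X$ rounded and shifted by $M$. For $c\in\mathbb Z$, let $Q_c$ be the distribution of $c+Y$. Since $c+Y=\lfloor (c+X)+M+\frac12\rfloor$ is a fixed function of $c+X$,

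$$Q_c(T)\le e^\epsilon\,Q_{c'}(T')\qquad\text{whenever } |c-c'|\le 1\text{ and }T\subseteq T'\subseteq\mathbb Z. \tag{1}$$

## 3 Subroutines

We recall the two building blocks of [1].

### 3.1 Noise Generation

To produce a *dummy count* $N$, a server draws independent copies of $Y$ until one is non-negative. Thus $N$ is distributed as $Y$ conditioned on $Y\ge0$, and each draw is rejected with probability

$$\mathsf p=\Pr[Y<0]=\Pr\left[X<-M-\tfrac12\right]=\tfrac12e^{-\epsilon(M+\frac12)}.$$

For $\mathsf b\in\{1,2\}$ and each bucket $j$, server $\mathcal S_{\mathsf b}$ draws an independent dummy count $N^{\mathsf b}_j$. It appends that many records, with $j$ in attribute $\mathsf m$ and $\perp$ elsewhere. The other server is told the total number of these records and takes zero as its share of each.

#### 3.1.1 Example

Take $e^\epsilon=4$ and $M=1$. Then $\mathsf p=1/16$ and $\delta=1/5$. If a bucket holds three real reports, its noisy count $3+N$ is obtained by drawing from $Q_3$ until the result is at least $3$.

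### 3.2 Oblivious Random Shuffling

Suppose $\mathcal S_1$ and $\mathcal S_2$ hold shares $E^1,E^2$ of a list $E=E^1+E^2\in G^n$. Each pair of servers $\mathcal S_a,\mathcal S_b$ holds a uniform permutation $\pi_{ab}$ and a uniform mask $R_{ab}\in G^n$, all independent. Then $\mathcal S_2$ sends $A$ to $\mathcal S_1$, and $\mathcal S_1$ sends $B$ to $\mathcal S_3$, where

$$A=\pi_{23}(\pi_{12}(E^2)+R_{12})+R_{23},\qquad B=\pi_{12}(E^1)-R_{12}.$$

The new shares of $\mathcal S_1$ and $\mathcal S_3$ are

$$A'=\pi_{13}(A)-R_{13},\qquad B'=\pi_{13}(\pi_{23}(B)-R_{23})+R_{13}.$$

The masks cancel, so $A'+B'=\pi(E)$ for $\pi=\pi_{13}\circ\pi_{23}\circ\pi_{12}$.

## 4 Bucketization for Histograms

### 4.1 Protocol Description

The protocol $\Pi^{\mathsf{Hist}}_{\mathsf{Bucketize}}$ of [1] starts from uniform additive shares $D=D^1+D^2$ held by $\mathcal S_1$ and $\mathcal S_2$.

1. These two servers append dummies as in Section 3.1, obtaining shares of a list $E$ of length $n$.
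2. The three servers shuffle $E$ as in Section 3.2.
3. $\mathcal S_1$ and $\mathcal S_3$ open $A'[\mathsf m]$ and $B'[\mathsf m]$, and count the labels in $w=\pi(E)[\mathsf m]$.
4. The bucket $\perp$ and all buckets with count below a threshold $t$ are dropped. The remaining labels and counts are the output. To restore the original sharing, $\mathcal S_3$ sends a uniform $U\in G^n$ to $\mathcal S_1$ and $B'-U$ to $\mathcal S_2$.

A permutation does not change counts, so the histogram in Step 3 is

$$H=h(D)+N^1+N^2.$$

### 4.2 Privacy Analysis

#### 4.2.1 Differential Privacy

The analysis in [1] lets a server subtract its own noise from $H$. Accordingly, we prove privacy for the *observation*

$$\mathsf{Obs}_{\mathsf b}(D)=(H,N^{\mathsf b}),\qquad \mathsf b\in\{1,2\}.$$

It determines both $H-N^{\mathsf b}$ and the protocol's output. Appendix A.1 shows that in an honest execution it is $(\epsilon,\delta)$-DP with $\delta=\mathsf p(e^\epsilon-1)/(1-\mathsf p)$.

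#### 4.2.2 Example

Continue the example and add a fourth report. A noisy count of $3$ was possible before and is now impossible, so a comparison of probability ratios must treat it as an exception.

In our proof, this event is first joined with the rejected values. It becomes "at most $3$" for both datasets, which has probability $1/4$ under $Q_3$ and $1/16$ under $Q_4$. These differ by the ordinary factor $e^\epsilon=4$, so no exception arises. Solving $\frac{15}{16}P+\frac1{16}=\frac14$ gives $P=1/5=\delta$.

#### 4.2.3 (Informal) Privacy Analysis with Semi-Honest Servers

Servers $\mathcal S_1$ and $\mathcal S_2$ receive one share per report, so they know $C$, and $C$ alone distinguishes neighbors. The theorem of [1] must therefore be read as its proof reads it, as a statement about the noisy histogram and a server's own noise.

For complete transcripts, the meaningful comparison is between datasets that differ by replacing one report. Appendix A.2 shows that the transcript of any one semi-honest server is $(2\epsilon,\delta)$-DP in that sense.

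## 5 Existing Proofs

### 5.1 Comparing Truncated Densities

The proof in [1, Appendix A.3] writes the output density as a product over buckets and divides an event into a good part and a bad part. It bounds the density ratio on the good part, confines the bad part to an interval of length one, and integrates over that interval.

Case *et al.* [4, Section 3.1] give a concise one-dimensional form of this argument. The normalizing constants cancel where the two supports overlap, and $\delta$ is the integral over the remaining interval. With mode $M+\frac12$ and sensitivity one, their equations (4) and (5) give the $\delta$ above. Geng *et al.* [7, Theorem 1] argue similarly for truncation on both sides.

| Step | Anderson *et al.* [1] | Case *et al.* [4] | This note |
|---|---|---|---|
| Use the ordinary Laplace bound | yes | yes | yes |
| Compare truncated densities | yes | yes | no |
| Bound outputs outside the common support separately | yes | yes | no |
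| Integrate to find their mass | yes | yes | no |

Table 1: Steps needed once the rejection probability $\mathsf p$ is given.

These proofs are already elementary. What we remove is the separate analysis of the truncated distribution. This also explains why $\delta$ depends on the noise only through $\epsilon$ and $\mathsf p$.

### 5.2 Conditioning on a Fixed Set

McGlinchey and Mason [8, Proposition 2] show that an $(\epsilon,0)$-DP mechanism conditioned on a non-negative *output* is $(2\epsilon,0)$-DP. They apply the privacy inequality to the numerator and the denominator of a conditional probability. Their rejected set is fixed, while its probability depends on the data.

Bucketization conditions on non-negative *noise*. Here the probability is fixed and the set depends on the data, so their result does not apply. Our argument handles the moving set by using the fact that the rejected sets are nested.

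## 6 Conclusions

The privacy theorem for one execution of Bucketization follows from two applications of the ordinary Laplace guarantee, one with the rejected values added to the event and one with them removed. Nothing else about the Laplace distribution is needed, apart from the value of $\mathsf p$.

## A Appendix

### A.1 Differential Privacy of $\Pi^{\mathsf{Hist}}_{\mathsf{Bucketize}}$

**Theorem 1** (Theorem 2 of [1]). *Let $\epsilon>0$, let $M\ge0$ be an integer, and set*

$$\mathsf p=\tfrac12e^{-\epsilon(M+\frac12)},\qquad \delta=\mathsf p\,\frac{e^\epsilon-1}{1-\mathsf p}.$$

*Consider one honest execution of $\Pi^{\mathsf{Hist}}_{\mathsf{Bucketize}}$, with any attribute and threshold. If $D^+$ is $D$ with one report added, then for $\mathsf b\in\{1,2\}$ and every event $S$,*

$$\begin{aligned}
\Pr[\mathsf{Obs}_{\mathsf b}(D)\in S]&\le e^\epsilon\Pr[\mathsf{Obs}_{\mathsf b}(D^+)\in S]+\delta,\\
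\Pr[\mathsf{Obs}_{\mathsf b}(D^+)\in S]&\le e^\epsilon\Pr[\mathsf{Obs}_{\mathsf b}(D)\in S].
\end{aligned}$$

*In particular, $\mathsf{Obs}_{\mathsf b}$ and the output of the protocol are $(\epsilon,\delta)$-DP.*

*Proof.* Say the added report raises the count of bucket $i$ from $c$ to $c+1$. Fix every dummy count except $N=N^{3-\mathsf b}_i$. On both datasets, the observation is now the same function of $h_i+N$, so it lies in $S$ exactly when $h_i+N$ lies in some fixed set $T\subseteq\mathbb Z$.

Put $P_k=\Pr[k+N\in T]$, and let $J_k=\{z\in\mathbb Z:z<k\}$ be the set of rejected values at true count $k$. By construction, $k+N$ is a sample from $Q_k$ conditioned to avoid $J_k$, and $Q_k(J_k)=\mathsf p$. Since $J_c\subseteq J_{c+1}$, inequality (1) gives

$$(1-\mathsf p)P_c+\mathsf p=Q_c(T\cup J_c)\le e^\epsilon Q_{c+1}(T\cup J_{c+1})=e^\epsilon\big((1-\mathsf p)P_{c+1}+\mathsf p\big),$$

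$$(1-\mathsf p)P_{c+1}=Q_{c+1}(T\setminus J_{c+1})\le e^\epsilon Q_c(T\setminus J_c)=e^\epsilon(1-\mathsf p)P_c.$$

These rearrange to $P_c\le e^\epsilon P_{c+1}+\delta$ and $P_{c+1}\le e^\epsilon P_c$. Averaging over the fixed dummy counts, whose distribution does not depend on the dataset, proves both inequalities. The output is a function of $\mathsf{Obs}_{\mathsf b}$. $\square$

#### A.1.1 Discussion

The proof applies unchanged to any integer noise $Y$ that satisfies (1), with $\mathsf p=\Pr[Y<0]<1$. Shifted two-sided geometric noise is one example.

For the noise of [1] with $M\ge1$, the proof loses nothing. In that case $\Pr[Y\le0]=e^\epsilon\mathsf p$, so $\Pr[N=0]=\delta$. The event $H_i-N_i^{\mathsf b}=c$ then has probability $\delta$ on $D$ and probability $0$ on $D^+$. Hence no smaller $\delta$ is valid for $\mathsf{Obs}_{\mathsf b}$.

### A.2 Complete Views in the Semi-Honest Model

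The *view* of a server consists of its input shares, its coins, its messages, and the two opened columns. It determines the output, so it also covers collusion with a party that learns only the output. Channels are private, and the only length given to $\mathcal S_3$ is $n$. The simulation below is the usual one-time-pad argument, also used in [1, Appendix A.2], and we claim no novelty for it.

**Theorem 2.** *In one honest execution, the view of $\mathcal S_{\mathsf b}$ for $\mathsf b\in\{1,2\}$ can be sampled exactly from $(C,\mathsf{Obs}_{\mathsf b})$, and the view of $\mathcal S_3$ from $H$. With the parameters of Theorem 1, each single server's view is $(2\epsilon,\delta)$-DP under replacement of one report.*

*Proof.* Fix all dummy counts and the three permutations, which fixes $w$. Consider the tuples

$$\begin{aligned}
V_1&=(D^1,R_{12},R_{13},A,U),\\
V_2&=(D^2,R_{12},R_{23},A',B'-U),\\
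V_3&=(R_{13},R_{23},B,U).
\end{aligned}$$

The entries $A$, $A'$, $B$, and $B'-U$ are masked by $R_{23}$, $R_{13}$, $R_{12}$, and $U$ respectively. Each mask is independent of the value it masks and of the earlier entries in that tuple, taken together. So each $V_{\mathsf b}$ is uniform on a set that depends only on the lengths: on $(C,n)$ for $\mathsf b\in\{1,2\}$, and on $n$ for $\mathsf b=3$.

Given the lengths and the server's own dummy counts and permutations, $V_{\mathsf b}$ determines its shares, masks, and private messages. It also determines one of $A'$ and $B'$, and the other opened column then follows from $w=A'[\mathsf m]+B'[\mathsf m]$.

Now let the one permutation unknown to $\mathcal S_{\mathsf b}$ be random again. Then $\pi$ is uniform, so $w$ is a uniform list with histogram $H$, independent of $V_{\mathsf b}$.

A simulator therefore sets $n=\sum_jH_j$ and draws the server's two permutations, $V_{\mathsf b}$, and $w$ independently. For $\mathsf b\in\{1,2\}$, it also computes the other server's dummy total $n-C-\sum_jN^{\mathsf b}_j$, and draws the noise coins conditioned on producing $N^{\mathsf b}$. This reproduces the view exactly.

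Finally, let $D'$ be $D$ with one report replaced, and let $D^+$ be $D$ with the new report added. Up to order, $D^+$ extends both $D$ and $D'$ by one report. The two inequalities of Theorem 1 give

$$\Pr[\mathsf{Obs}_{\mathsf b}(D)\in S]\le e^\epsilon\Pr[\mathsf{Obs}_{\mathsf b}(D^+)\in S]+\delta\le e^{2\epsilon}\Pr[\mathsf{Obs}_{\mathsf b}(D')\in S]+\delta.$$

Since $D$ and $D'$ have the same size $C$, each simulator is a post-processing of $\mathsf{Obs}_1$ or $\mathsf{Obs}_2$, and the bound passes to the views. $\square$
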